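# Breakdown of Empirical Likelihood Weighted Estimators With Infinitely Many Constraints: Added Versus Replaced Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much weight outliers can obtain when a sample is reweighted by empirical likelihood to fit side information. Added outliers asymptotically get no more than their share. Outliers that replace observations may get more, by an amount that depends on the information and on the basis used to encode it.

With known marginal medians, the addition breakdown point of the weighted spatial median asymptotically lies between 0.581 and 0.586 in every dimension $p\ge2$. Under symmetry it is $1/2$, whereas every complete system of constraints has a replacement breakdown point between $1/4$ and $1/3$. The Haar basis attains $1/3$. The sine basis attains $1/4$, even if the weights are truncated from below. With known marginals and cosine constraints, a vanishing fraction of replacements can take all the weight. With equal marginals, the weight taken is at most proportional to the fraction replaced.

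## 1. Introduction

Let $Z_1,\dots,Z_n$ be a random sample from a distribution $Q$. Side information about $Q$ is given by a function $u$ with values in $\mathbb R^m$ such that

**(C)** $\int u\,dQ=0$, and $W=\int uu^\top dQ$ is finite and nonsingular.

For a data set $z_1,\dots,z_N$, write $u_j=u(z_j)$. The empirical likelihood (EL) weights are

$$
\pi_j=\frac1N\,\frac1{1+\zeta^\top u_j},\qquad\text{where}\quad \sum_{j=1}^N\frac{u_j}{1+\zeta^\top u_j}=0,\quad \min_j(1+\zeta^\top u_j)>0. \tag{1.1}
$$

We call the data set *feasible* if such a $\zeta$ exists. This happens exactly when no vector $h$ makes all $h^\top u_j$ nonnegative and one of them positive. The weights are then unique, with $\sum\pi_j=1$ and $\sum\pi_ju_j=0$. For an infeasible data set we put $\zeta=0$, which amounts to ignoring the side information. The EL-weighted estimator of $\int\psi\,dQ$ is $\sum\pi_j\psi(z_j)$.

The efficiency of such estimators for fixed $m$ goes back to Qin and Lawless (1994) and Zhang (1995); see also Owen (2001). Wang and Peng (2023) let $m=m_n$ grow and obtained efficient estimators under symmetry, known marginals and equal marginals. They also introduced an EL-weighted spatial median. Their Remark 2.1 says that the weighting costs robustness and proposes truncating the weights from below, but no breakdown point is computed. We ask whether robustness is in fact lost, and if so how much.

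The ordinary spatial median has breakdown point $1/2$ (Lopuhaä and Rousseeuw, 1991). Nevalainen, Larocque and Oja (2007) and El Asri, Blanke and Gabriel (2014) treated weights fixed by a cluster design. In our problem the outliers alter the weights themselves.

Within the EL literature, Tsao and Zhou (2001) studied the breakdown of confidence intervals, and Bondell and Stefanski (2013) used generalized EL to construct high-breakdown regression estimators. Kitamura, Otsu and Evdokimov (2013) considered shrinking neighborhoods of a moment model. Ghosh and Chaudhuri (2019) described the degeneracy of the weights under false constraints. To our knowledge, the breakdown points below have not been determined before.

Following Donoho and Huber (1983), we distinguish two kinds of contamination.

- $A_n(\delta)$ is the supremum of the total weight of $k$ arbitrary points *added* to the sample, over $k/(n+k)\le\delta$.
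- $B_n(\delta)$ is the supremum of the total weight of $k$ arbitrary points that *replace* $k$ observations, over $k/n\le\delta$.

The new points are called outliers, and the surviving observations are called retained. Outliers may depend on the sample, and estimated constraints are recomputed after contamination. The breakdown points $\delta_n^A$ and $\delta_n^R$ of an estimator are the least fractions $k/(n+k)$ and $k/n$ at which it can be made unbounded. Zhang and Li (1998) showed that the two can have different limits for redescending M-estimators. Here they differ although the loss is convex.

The table gives our asymptotic results for $0<\delta<1/2$. The breakdown points refer to the EL-weighted spatial median, and a dash marks a quantity that we do not determine.

| Side information | $A_n(\delta)$ | $B_n(\delta)$ | $\delta_n^A$ | $\delta_n^R$ |
|---|---|---|---|---|
| Known marginal medians | $\le\delta$ | – | in $[0.581,0.586]$ | – |
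| Symmetry, any complete system | $\delta$ | in $[3\delta/2,2\delta]$ | $1/2$ | in $[1/4,1/3]$ |
| Symmetry, Haar basis | $\delta$ | $3\delta/2$ | $1/2$ | $1/3$ |
| Symmetry, known or estimated sines | $\delta$ | $2\delta$ | $1/2$ | $1/4$ |
| Known marginals, cosines | $\le\delta$ | $1$ | – | – |
| Equal marginals, estimated cosines | $\delta$ | $\le C\delta$ | – | – |

All our lower bounds on $B_n$ come from feasible data sets, so they do not rest on the convention $\zeta=0$. Probabilities are outer probabilities where necessary.

We begin with a finite-sample inequality for added points. It needs no bound on $u$ or on $m$.

**Theorem 1.1.** *Suppose that $u$ does not depend on the data and that $Z_1,\dots,Z_n$ is feasible, with weights $\pi_1^0,\dots,\pi_n^0$. After any $k$ points are added, the new weights satisfy*

$$
\sum_{j=1}^n\pi_jg_j\ \ge\ \frac1{n+k}\Big(\sum_{j=1}^n\sqrt{\pi_j^0g_j}\Big)^2\qquad\text{for all }g_1,\dots,g_n\ge0. \tag{1.2}
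$$

*Hence $A_n(\delta)\le1-(1-\delta)\mathcal R_n^{1/n}$, where $\mathcal R_n=\prod_j n\pi_j^0$ is the EL ratio of the original sample.*

*Proof.* Let $\zeta$ be the multiplier of the enlarged data set. Since $\sum_{j\le n}\pi_j^0(1+\zeta^\top u_j)=1$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{j\le n}\sqrt{\pi_j^0g_j}\Big)^2\le\sum_{j\le n}\frac{g_j}{1+\zeta^\top u_j},
$$

which is (1.2). For the last claim, take $g_j=1$ and compare arithmetic and geometric means. $\square$

Suppose that $u=u_n$ satisfies (C), that the eigenvalues of $W$ stay bounded away from $0$ and $\infty$, that $\sup\|u_n\|^2=O(m_n)$, and that $m_n^2/n\to0$. The sample second moment matrix is then within $O_p(m_n/\sqrt n)$ of $W$, and the sample mean of $u_n$ has norm $O_p(\sqrt{m_n/n})$. Lemma A.1 with $\zeta_0=0$ and Theorem 1.1 give

$$
\max_j|n\pi_j^0-1|=o_p(1),\qquad A_n(\delta)\le\delta+o_p(1). \tag{1.3}
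$$

Section 2 deals with the spatial median, under known marginal medians and under symmetry. Known marginals are treated in Section 3 and equal marginals in Section 4. The Appendix contains a perturbation lemma and the cited results that we use.

## 2. Breakdown of the EL-weighted spatial median

Let the observations $X_1,\dots,X_n$ lie in $\mathbb R^p$ with $p\ge2$. The EL-weighted spatial median is a minimizer of $x\mapsto\sum\pi_j\|x-z_j\|$. Any root of the estimating equation of Wang and Peng (2023) is such a minimizer. Put $S(y)=y/\|y\|$ and $S(0)=0$.

**Lemma 2.1.** *For positive weights, let $w$ be the total weight of the retained points. Let $v=\sum\pi_jS(y_j)$, where the sum is over the outliers $y_j$.*

(a) *If $w>\|v\|$, every weighted spatial median has norm at most $2w\max_j\|X_j\|/(w-\|v\|)$.*

(b) *If the outliers tend to infinity with all weights fixed and $\lim\|v\|>w$, the weighted spatial median tends to infinity.*

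*Proof.* We have $\|x-y\|-\|y\|\ge-x^\top S(y)$. So the objective at $x$ exceeds its value at $0$ by at least $(w-\|v\|)\|x\|-2w\max_j\|X_j\|$, which proves (a). A minimizer $x$ that is not an outlier satisfies $\|\sum\pi_jS(y_j-x)\|\le w$. In (b), this cannot hold along a bounded sequence of minimizers. $\square$

**Known marginal medians.** Take the known medians to be zero. Let $s_i(x)=1$ if $x_i>0$ and $s_i(x)=-1$ otherwise, and use $u=s=(s_1,\dots,s_p)^\top$. Let $\chi=0.6823\ldots$ be the real root of $\chi^3+\chi=1$, and put

$$
\delta_0=1-\chi^4-2\chi^6=0.5814\ldots
$$

**Theorem 2.1.** *Suppose that $s$ satisfies (C). Then*

$$
\delta_0-o_p(1)\le\delta_n^A\le2-\sqrt2+o_p(1),
$$

*where $2-\sqrt2=0.5857\ldots$. No constant larger than $\delta_0$ is a lower bound for all $p$ and $Q$.*

The side information thus raises the breakdown point. The usual ceiling $1/2$ does not apply, because the estimator uses the known medians and is not translation equivariant.

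*Proof of Theorem 2.1.* With probability tending to one, the sample is feasible and its sign vectors span $\mathbb R^p$. Every enlarged data set is then feasible too.

Add $k$ points, and choose a unit vector $e$ with $e^\top v=\|v\|$. Define

$$
T(y)=\tfrac12+\tfrac12\sum_ie_i|e_i|s_i(y)\in[0,1].
$$

This is the sum of $e_i^2$ over the coordinates in which $e_is_i(y)>0$. Hence, with $r=1/(2\chi)$,

$$
e^\top S(y)\le\sqrt{T(y)}\le\frac{r^2+T(y)}{2r}.
$$

The function $T$ has mean $1/2$ under both the new and the original weights. With $g_j=r^2+2r+T(X_j)$, we obtain

$$
2r(w-\|v\|)\ge\sum_{j\le n}\pi_jg_j-r^2-\tfrac12 .
$$

Concavity of the square root gives

$$
\sum_j\pi_j^0\sqrt{g_j}\ge\tfrac12\big(\sqrt{r^2+2r}+r+1\big)=\frac1{2\chi^3}.
$$

The equality uses $(1+2\chi^2)^2=1+4\chi$ and $1+\chi+\chi^2=\chi^{-2}$. Also $r^2+\frac12=(1-\delta_0)/(4\chi^6)$. By (1.2),

$$
2r(w-\|v\|)\ge\frac1{4\chi^6}\Big\{\frac n{n+k}\cdot\frac1{n\max_j\pi_j^0}-(1-\delta_0)\Big\}.
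$$

The lower bound follows from (1.3) and Lemma 2.1(a).

For the upper bound, add a fraction $\delta$ of points, half at $(t,-1,\dots,-1)$ and half at $(-1,t,1,\dots,1)$, with $t>0$. Their sign vectors cancel, so Lemma A.1 gives $\max_j|N\pi_j-1|=o_p(1)$. As $t\to\infty$, $\|v\|$ tends to $\delta/\sqrt2+o_p(1)$, while $w=1-\delta+o_p(1)$. Lemma 2.1(b) applies when $\delta>2-\sqrt2$.

To see that $\delta_0$ is best possible, put $a=r/(1+r)$. Take a rational $\tau=q/p$ slightly larger than $r^2$, and set $t=(1-a)(2\tau-1)/a$. As $\tau\downarrow r^2$, we have $t\to\chi^6$ and

$$
\delta':=1-a(1-t^2)\to1-\frac{1-\chi^{12}}{1+2\chi}=\delta_0.
$$

Under $Q$, let $s$ equal each of $\pm\mathbf 1$ with probability $(1-\eta)/2$, and let it be uniform on $\{\pm1\}^p$ otherwise. Then (C) holds. Write $\bar s$ for the average of the coordinates of $s$. By exchangeability,

$$
E\frac{s}{1+t\bar s}=-c_\eta\mathbf 1,\qquad c_\eta\to\frac t{1-t^2}\quad(\eta\to0).
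$$

Spread the outliers evenly over the cyclic shifts of a sign vector with $q$ positive entries. Choose their fraction $\delta_\eta$ to solve

$$
\frac{\delta_\eta(2\tau-1)}{1+t(2\tau-1)}=(1-\delta_\eta)c_\eta.
$$

Then $\zeta_0=(t/p)\mathbf 1$ solves (1.1), divided by $N$, up to $O_p(n^{-1/2})$. Lemma A.1 therefore gives the limiting weights. Since $1+t(2\tau-1)=\delta'/(1-a)$, letting $\eta\to0$ gives $\delta_\eta\to\delta'$, and the limiting outlier weight tends to $1-a$.

Send the positive coordinates of the outliers to infinity at a common rate. Up to errors that vanish as $n\to\infty$ and then $\eta\to0$, we get $\|v\|=(1-a)\sqrt\tau>a=w$. Lemma 2.1(b) completes the proof. $\square$

**Growing number of constraints.** Suppose now that $\varepsilon=\mathbf c^\top X-\tau_0$ is symmetric about zero, where $\mathbf c\neq0$ and $\tau_0$ are known. Assume that its distribution function $F$ is continuous, and put $G=2F-1$. The signs $\xi_j$ of the errors $\varepsilon_j$ are independent and fair, and are independent of the absolute values $|\varepsilon_j|$.

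The constraints are now $u_n(\varepsilon)$, where $u_n:\mathbb R\to\mathbb R^{m_n}$ is odd and square integrable. We call the system *complete* if every odd function in $L_2(F)$ is an $L_2(F)$ limit of functions $\zeta_n^\top u_n$. This is the condition under which the constraints exhaust the side information. For $m=m_n\to\infty$, two complete systems are

$$
u_{n,i}(t)=\sin(i\pi G(t)),\qquad i=1,\dots,m, \tag{2.1}
$$

$$
u_{n,i}(t)=\sqrt m\,\operatorname{sign}(t)\,\mathbf 1\big[(i-1)/m<G(|t|)\le i/m\big],\qquad i=1,\dots,m. \tag{2.2}
$$

The first is the choice of Wang and Peng (2023). In the second we take $m$ to be a power of two, so that the span is that of the first $m$ Haar functions. Their Theorem 1.1 gives the same efficient limit for both systems when $m^4/n\to0$.

Translating an outlier in a direction orthogonal to $\mathbf c$ does not change any weight. By Lemma 2.1, the spatial median therefore breaks down if the outliers can obtain weight above $1/2$. It stays bounded if the supremum of their weight is below $1/2$. This converts each statement below about $A_n$ or $B_n$ into the accompanying statement about breakdown points.

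**Theorem 2.2.** *Suppose that $u_n$ is odd and complete and that $m_n^2/n\to0$. Then $A_n(\delta)=\delta+o_p(1)$ for $0<\delta<1$, and*

$$
\tfrac32\delta-o_p(1)\le B_n(\delta)\le2\delta+o_p(1),\qquad 0<\delta<\tfrac12.
$$

*Consequently $\delta_n^A=\frac12+o_p(1)$ and $\frac14-o_p(1)\le\delta_n^R\le\frac13+o_p(1)$.*

*Proof of Theorem 2.2.* Consider any contaminated data set, with multiplier $\zeta$. For each original observation, retained or not, put $h_j=\zeta^\top u_n(|\varepsilon_j|)$ and $f_j=\xi_jh_j$.

The index sets $\{h_j>t\}$ and $\{h_j<-t\}$ are cut out of the points $u_n(|\varepsilon_j|)$ by half-spaces. They belong to a family of at most $(n+1)^{m+1}$ sets that does not depend on the signs. By Hoeffding's inequality, the maximum $\Delta_n$ of $|n^{-1}\sum_{j\in I}\xi_j|$ over this family is $O_p(\sqrt{m\log n/n})=o_p(1)$.

Fix $\omega\in[0,1]$, and let $g_j$ be $f_j$ clipped to $[-(1-\omega),1-\omega]$. Integration over level sets gives $|n^{-1}\sum_jg_j|\le2\Delta_n$. A retained point has $f_j>-1$, so

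$$
\max\{\omega,1/(1+f_j)\}\ge1-g_j.
$$

Also $1-g_j\le2-\omega$ for every $j$. Thus, if $k$ original observations have been removed,

$$
\frac1n\sum_{j\ \mathrm{retained}}\max\{\omega,N\pi_j\}\ge1-(2-\omega)\frac kn-2\Delta_n. \tag{2.3}
$$

With $\omega=0$ this yields the upper bounds on $B_n$ and, taking $k=0$, on $A_n$. Added points with error $0$ have weight $1/N$ each, which gives the lower bound on $A_n$.

For the lower bound on $B_n$, we use the following randomization. To *give an observation sign bias* $\sigma\in[-1,1]$, reset its sign to $\operatorname{sign}\sigma$ with probability $|\sigma|$, and otherwise leave it unchanged. This is done independently across observations. The new sign $\xi'$ has mean $\sigma$ and differs from the old one with probability $|\sigma|/2$. A randomized construction suffices because $B_n$ is a supremum. Throughout, $O(\eta)$ hides only absolute constants.

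Fix $0<\alpha<2\delta$ and a small $\eta>0$. By completeness, there are $f_n=\zeta_n^\top u_n$ converging in $L_2(F)$ to

$$
h(t)=(1-2\eta)\operatorname{sign}(t)\,\mathbf 1[G(|t|)\le\alpha].
$$

Call $j$ good if $|f_n-h|\le\eta$ at $|\varepsilon_j|$. All but $o_p(n)$ indices are good.

Apply Theorem A.2 to the vectors $u_n(|\varepsilon_j|)$ with $j$ good, and obtain design weights $d_i$. Without looking at the signs, move the absolute errors of $\lceil\eta nd_i\rceil$ observations to the $i$th design point. Move every remaining bad absolute error to a good value. At most $\eta n+m^2+1+o_p(n)$ observations are moved.

Denote the resulting absolute errors by $t_j$. Their second moment matrix $n^{-1}\sum u_n(t_j)u_n(t_j)^\top$ dominates $\eta$ times the design matrix. In the notation of Lemma A.1, it follows that $K^2\le m/\eta$.

Now give observation $j$ sign bias $f_n(t_j)$. We have $|f_n(t_j)|\le1-\eta$ and

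$$
E\Big[\frac{\xi_j'}{1+\xi_j'f_n(t_j)}\,\Big|\,t_1,\dots,t_n\Big]=0.
$$

The residual $d$ of Lemma A.1 at $\zeta_n$ therefore satisfies $Ed^2\le m/(n\eta^2)$, and $Kd=o_p(1)$. So the new data set is feasible with probability tending to one, and uniformly in $j$,

$$
n\pi_j=\frac1{1+\xi_j'f_n(t_j)}+o_p(1).
$$

Count as replaced every observation that was moved or changed sign. Count as replaced also every observation with $G(|\varepsilon_j|)\le\alpha$ and $\xi_j=-1$. These form a fraction $\alpha/2+O(\eta)+o_p(1)$, which is below $\delta$ for small $\eta$.

Up to $O(\eta)+o_p(1)$, the retained points consist of a fraction $\alpha/2$ with $n\pi_j=1/2$ and a fraction $1-\alpha$ with $n\pi_j=1$. The outliers thus have weight $3\alpha/4+O(\eta)+o_p(1)$. Let $\eta\downarrow0$ and $\alpha\uparrow2\delta$. $\square$

Both ends of the range in Theorem 2.2 occur.

**Theorem 2.3.** *Suppose that $m_n\to\infty$ and $m_n^2/n\to0$, and let $0<\delta<1/2$.*

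(a) *For the Haar constraints (2.2), $B_n(\delta)\to3\delta/2$ and $\delta_n^R\to1/3$ in probability.*

(b) *For the sine constraints (2.1), $B_n(\delta)\to2\delta$ and $\delta_n^R\to1/4$ in probability.*

(c) *In (b), the limit of $\delta_n^R$ remains $1/4$ if the weights are changed to $\max\{\pi_j,\omega/n\}$, for any fixed $\omega\in[0,1]$.*

*Proof of Theorem 2.3.* In a feasible data set, each occupied cell of (2.2) contains errors of both signs. Hence $|\zeta^\top u_j|<1$ and $N\pi_j>1/2$. The latter is also true in an infeasible data set. Now (2.3) with $\omega=1/2$ and Theorem 2.2 prove (a).

For (b) and (c), we change signs so that the multiplier is a large, rapidly oscillating function on a fraction $\alpha$ of the data. The weight of that part of the data then collects near the zeros of the function, where we put outliers.

*Step 1: the new signs.* Fix $\alpha\in(0,1)$ and $0<\eta<\min\{1/2,1-\alpha\}$. Choose a positive polynomial $\lambda(s)$ in $\cos\pi s$ with

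$$
\lambda\ge\eta^{-2}\ \text{ on }[0,\alpha],\qquad\lambda\le\eta\ \text{ on }[\alpha+\eta,1].
$$

Let $D$ be its degree and $L$ its maximum. Put $M=m-D$ and

$$
f(s)=\lambda(s)\sin(M\pi s).
$$

Then $f$ is a linear combination of the entries of $U(s)=(\sin i\pi s)_{i\le m}$.

Since $\int_0^1y/(1-y)\,dy=\infty$, there are $1/2<b_1<b_2<1$ and odd $C^\infty$ functions $\rho_-$ and $\rho_+$ with the following properties on $y>0$:

- $0<\rho_-(y)\le1/(1-y)$ for $y<b_1$, $\rho_-(y)=0$ for $y\ge b_1$, and $\int_0^{b_1}y\rho_-(y)\,dy\ge L^2$.
- $0\le\rho_+(y)\le1/(1+y)$, with $\rho_+(y)=0$ for $y\le b_1$ and $\rho_+(y)=1/(1+y)$ for $y\ge b_2$.

For $0<\ell\le L$, define

$$
I_\pm(\ell)=\int_0^{\pi/2}\rho_\pm(\ell\sin\theta)\sin\theta\,d\theta,\qquad\kappa(\ell)=I_+(\ell)/I_-(\ell).
$$

The function $\kappa$ is smooth and vanishes for $\ell\le b_1$. For $\ell>b_1$, the substitution $y=\ell\sin\theta$ gives $I_-(\ell)\ge L^{-2}\int_0^{b_1}y\rho_-(y)\,dy\ge1\ge I_+(\ell)$. Thus $0\le\kappa\le1$. Set

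$$
\Phi(s,\theta)=\rho_+(\lambda(s)\sin\theta)-\kappa(\lambda(s))\,\rho_-(\lambda(s)\sin\theta),
$$

$$
\rho(s)=\Phi(s,M\pi s),\qquad\sigma=f+(1-f^2)\rho.
$$

The bounds on $\rho_\pm$ imply $|\sigma|\le1$. Moreover, $\sigma=\operatorname{sign}f$ where $|f|\ge b_2$, and $\sigma=f$ on $[\alpha+\eta,1]$.

Let $s_j=G(|\varepsilon_j|)$, and give observation $j$ sign bias $\sigma(s_j)$. Then

$$
1-b_2\le1+\xi_j'f(s_j)\le1+L,\qquad E\Big[\frac{\xi_j'}{1+\xi_j'f(s_j)}\,\Big|\,s_j\Big]=\rho(s_j). \tag{2.4}
$$

To check the second relation when $|f|<1$, note that the expectation is $(\sigma-f)/(1-f^2)$. When $|f|\ge1$, it is $\operatorname{sign}(f)/(1+|f|)$.

*Step 2: the new weights.* As a function of $\theta$, $\Phi$ is odd and invariant under $\theta\mapsto\pi-\theta$. Its first sine coefficient is zero by the choice of $\kappa$. Hence

$$
\Phi(s,\theta)=\sum_{l=3,5,\dots}a_l(s)\sin l\theta,
$$

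where the $a_l$ are even and 2-periodic, and their second derivatives are bounded uniformly in $l$.

For $m\ge6D$, $i\le m$ and $l\ge3$, we have $lM\pm i\ge lm/2$. Two integrations by parts give

$$
\int_0^1a_l(s)\sin(lM\pi s)\sin(i\pi s)\,ds=O(l^{-2}m^{-2}).
$$

Summing over $l$ shows that $\|\int_0^1U\rho\,ds\|=O(m^{-3/2})$. The $s_j$ are independent and uniform on $[0,1]$. By (2.4) and a variance calculation,

$$
\Big\|\frac1n\sum_j\frac{\xi_j'U(s_j)}{1+\xi_j'f(s_j)}\Big\|=O(m^{-3/2})+O_p(\sqrt{m/n})=o_p(m^{-1/2}). \tag{2.5}
$$

Also $\|U\|^2\le m$, and $n^{-1}\sum U(s_j)U(s_j)^\top=I/2+o_p(1)$ in operator norm. By Lemma A.1, the new data set is feasible with probability tending to one, and

$$
\max_j\Big|n\pi_j-\frac1{1+\xi_j'f(s_j)}\Big|=o_p(1). \tag{2.6}
$$

*Step 3: counting.* Divide the observations into three groups. The following fractions and weights are correct up to $O(\eta)+o_p(1)$.

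1. Those with $s_j\le\alpha$ and $|\sin M\pi s_j|\ge\eta$ form a fraction $\alpha$. Here $\xi_j'f(s_j)\ge1/\eta$, so $n\pi_j=0$. Half of them have changed sign.
2. Those with $s_j>\alpha+\eta$ form a fraction $1-\alpha$ and have $n\pi_j=1$. The fraction that has changed sign is $0$.
3. The others form a fraction $0$.

Count as replaced all observations that changed sign, together with the whole third group. To the same accuracy, the replaced fraction is $\alpha/2$ and the retained weight is $1-\alpha$. So the outliers have weight $\alpha$. Letting $\eta\downarrow0$ and $\alpha\uparrow2\delta$ proves (b), in view of Theorem 2.2.

Truncation from below raises the retained and the replaced halves of the first group by the same amount. Up to $O(\eta)+o_p(1)$, the retained weight becomes $1-\alpha+\omega\alpha/2$, and the outlier weight is at least $\alpha+\omega\alpha/2$. Breakdown therefore still occurs for every $\alpha>1/2$.

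Conversely, suppose that at most $\delta n$ points are replaced. By (2.3), the retained points have truncated weight at least $1-(2-\omega)\delta-2\Delta_n$. By (2.3) with $\omega=0$, the outliers have truncated weight at most $(2+\omega)\delta+2\Delta_n$. The difference is at least $1-4\delta-4\Delta_n$, and Lemma 2.1(a) completes the proof of (c). $\square$

**Growing number of estimated constraints.** When $F$ is unknown, Wang and Peng (2023) replace $G$ in (2.1) by its symmetrized empirical version $\mathbb G$. If $\Gamma$ is the empirical distribution function of the absolute errors in the data set, then

$$
\mathbb G(t)=\Gamma(t)\quad(t\ge0),\qquad\mathbb G(t)=-\Gamma(|t|-)\quad(t<0).
$$

The outliers can now change the constraints as well as the weights.

**Theorem 2.4.** *Suppose that $m_n\to\infty$ and $m_n^2/n\to0$. With the estimated sine constraints, $A_n(\delta)\to\delta$ and $\delta_n^A\to1/2$ in probability, and parts (b) and (c) of Theorem 2.3 hold.*

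*Proof of Theorem 2.4.* For an original observation, $f_j=\xi_jh_j$ with $h_j=P(|\mathbb G(\varepsilon_j)|)$, where $P$ is a sine polynomial of degree at most $m$. Whatever the contamination, $|\mathbb G(\varepsilon_j)|$ is nondecreasing in the rank $R_j$ of $|\varepsilon_j|$ within the original sample. The sets $\{h_j>t\}$ and $\{h_j<-t\}$ are therefore unions of at most $m+1$ blocks of consecutive ranks. There are at most $(n+1)^{2m+2}$ such sets, so (2.3) holds as before.

Added points with a common error above $\max_j|\varepsilon_j|$ have $\mathbb G=1$. Their constraint vector is zero and their weight is $1/N$ each. This settles $A_n$.

Now carry out Steps 1–3 with $s_j=R_j/n$. Sign changes leave $\Gamma$ unchanged. The functions $\sin(i\pi s)\rho(s)$ and $\sin(i\pi s)\sin(l\pi s)$, for $i,l\le m$, have derivatives of order $m$. Replacing integrals by averages over this grid thus changes the vector in (2.5) by $O(m^{3/2}/n)$ and the second moment matrix by $O(m^2/n)$.

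The value of $|\mathbb G|$ at the new $j$th error is $s_j$ or $s_j-1/n$. This discrepancy causes errors of the same orders, and changes $f(s_j)$ by $O(m/n)$. All these errors are negligible, so (2.6) and Step 3 remain valid. $\square$

**Remark 2.1.** Part (c) shows that truncation from below does not restore the breakdown point. Truncation on both sides does. If $n\pi_j$ is clipped to $[1-\eta,1+\eta]$, Lemma 2.1(a) gives $\delta_n^R\ge(1-\eta)/2$. Whenever $\max_j|n\pi_j^0-1|=o_p(1)$, as in (1.3), this clipping is inactive on the original sample with probability tending to one. It then costs no asymptotic efficiency.

## 3. Contamination with known marginals

Let $Z=(X,Y)$ have known continuous marginal distribution functions $F$ and $G$. Efficient estimation in this model was first studied by Bickel, Ritov and Wellner (1991), under the condition

**(K)** For some $\rho>0$, $Q(I\times J)\ge\rho F(I)G(J)$ for all measurable $I$ and $J$.

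Wang and Peng (2023) constrain the weighted means of $\cos(i\pi F(X))$ and $\cos(i\pi G(Y))$ to vanish for $i=1,\dots,m$. With these constraints the two kinds of contamination are as far apart as possible.

**Theorem 3.1.** *Let $0<\delta<1$.*

(a) *If (K) holds and $m_n^2/n\to0$, then $A_n(\delta)\le\delta+o_p(1)$.*

(b) *If $m_n\to\infty$ and $m_n/n\to0$, then $P(B_n(\delta)=1)\to1$. More precisely, replacing a fraction $O_p(1/m_n+m_n/n)$ of the sample can give the outliers weight arbitrarily close to one.*

(c) *For bounded continuous $\psi$, the replacements in (b) can be chosen to make the EL-weighted estimator converge in probability to either of*

$$
\int_0^1\psi(F^{-1}(s),G^{-1}(s))\,ds,\qquad\int_0^1\psi(F^{-1}(s),G^{-1}(1-s))\,ds.
$$

So a vanishing fraction of the data can make any pair of variables look perfectly dependent, in either direction.

*Proof of Theorem 3.1.* Under (K), the eigenvalues of $W$ lie in $[\rho/2,1]$, because the cosines are orthogonal with squared norm $1/2$ under each marginal. Thus (a) follows from (1.3).

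For (b) we perturb the Gauss–Chebyshev quadrature rule. For small $\eta>0$, consider the points

$$
\frac{2i-1}{m+1}+\eta,\qquad i=1,\dots,m+1.
$$

Fold them into $(0,1)$ by reflection about $1$, and call the results $s_0<\dots<s_m$. They are distinct, and

$$
\sum_{i=0}^m\cos(l\pi s_i)=0,\qquad l=1,\dots,m. \tag{3.1}
$$

Remove all observations with $F(X_j)\le1/(m+1)$, and further observations if needed to reach a total of $3m+1$. This is a fraction $O_p(1/m+m/n)$. Place the replacements at the $3m+1$ points $(F^{-1}(s_i),G^{-1}(s_l))$ with $|i-l|\le1$, using each point at least once.

The new data set is feasible. Indeed, let $a$ and $b$ be cosine polynomials of degree at most $m$ without constant terms, and suppose that $a(s_i)+b(s_l)\ge0$ whenever $|i-l|\le1$. Average these inequalities against a doubly stochastic matrix that is positive exactly on this band. By (3.1) the average is zero, so all of them are equalities. Then $a$ and $b$ are constant on $m+1$ distinct points, and hence vanish identically.

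Now consider

$$
P(s)=\frac{1+\cos((m+1)\pi s)}{\cos(\pi/(m+1))-\cos\pi s}.
$$

The numerator has a double zero at $s=1/(m+1)$. Therefore $P$ is a cosine polynomial of degree $m$ that vanishes at every point $(2i-1)/(m+1)$. Averaging over these points shows that its constant term is zero. So $P(F(x))$ has weighted mean zero.

On $(1/(m+1),1]$, the function $P$ is positive apart from finitely many zeros. Almost surely, then, $P(F(X_j))>0$ for every retained $j$. Moreover,

$$
\sum_{j\ \mathrm{retained}}\pi_jP(F(X_j))\le\max_i|P(s_i)|\to0\qquad(\eta\downarrow0).
$$

The retained weight tends to zero, which proves (b).

For (c), choose $\eta$ so that the retained weight is at most $1/n$. The weighted law of $(F(X),G(Y))$ then lies within $2/(m+1)$ of the diagonal, apart from mass $1/n$. Its first marginal has its first $m$ cosine moments equal to zero. It therefore converges weakly to the uniform law on the diagonal. Quantile functions are continuous almost everywhere, so the first limit follows. Using $G^{-1}(1-s_l)$ in place of $G^{-1}(s_l)$ gives the second. $\square$

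## 4. Contamination with equal marginals

Suppose that $X$ and $Y$ have the same unknown continuous distribution function $H$. The constraints of Wang and Peng (2023) are, up to scale,

$$
\cos(i\pi\mathbb H(x))-\cos(i\pi\mathbb H(y)),\qquad i=1,\dots,m,
$$

where $\mathbb H$ is the pooled empirical distribution function of the data set. Their efficiency theorem assumes the condition of Peng and Schick (2005),

$$
\gamma=\inf\Big\{E\big(a(X)-a(Y)\big)^2:\int a\,dH=0,\ \int a^2\,dH=1\Big\}>0. \tag{4.1}
$$

Note that $\gamma\le4$. The same condition rules out the collapse seen in Section 3, although the constraints again use cosines.

**Theorem 4.1.** *Suppose that (4.1) holds and that $m_n\log n/n\to0$. Then, for $0<\delta<1$,*

$$
A_n(\delta)=\delta+o_p(1),\qquad B_n(\delta)\le2144\,\gamma^{-2}\delta+o_p(1).
$$

We have not optimized the constant. The proof uses the level-set argument behind Cheeger's inequality; see Lawler and Sokal (1988).

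*Proof of Theorem 4.1.* Let $Q_n$ be the empirical measure of the original sample. Let $\Delta$ be the supremum of $|Q_n-Q|$ over the sets $I\times J$, where $I$ and $J$ are unions of at most $m+1$ intervals. By Theorem A.3, $\Delta=o_p(1)$.

Consider a contaminated data set in which a fraction $\delta'$ of the original sample has been removed, with $\delta'=0$ for addition. Let $\mu\le Q_n$ put mass $1/n$ on each retained point. The multiplier defines a function

$$
f(x,y)=a(x)-a(y),
$$

where $a$ is a cosine polynomial of degree at most $m$ composed with the monotone function $\mathbb H$. The upper and lower level sets of $a$ are unions of at most $m+1$ intervals, and $f>-1$ at the retained points. With $e=\delta'+\Delta$, we claim that

$$
\int\frac{d\mu}{1+f}\ge1-2144\,\gamma^{-2}e. \tag{4.2}
$$

The retained weight is $n/N$ times this integral, so (4.2) gives both upper bounds. Points added on the diagonal have weight $1/N$ each, which gives the lower bound on $A_n$.

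To prove (4.2), subtract a constant so that $0$ is a median of $a$ under $H$. Put $q=8e/\gamma$, so that $q\ge\Delta$, and define

$$
\tau_+=\inf\{t\ge0:H(a>t)\le q\},\qquad\tau_-=\inf\{t\ge0:H(a<-t)\le q\}.
$$

Let $\bar a$ be $a$ clipped to $[-\tau_-,\tau_+]$, and set

$$
\bar f=\bar a(x)-\bar a(y),\qquad g=|\bar a(x)|+|\bar a(y)|,\qquad V^2=\int\bar a^2\,dH.
$$

The sets $\{a>t\}$ for $0\le t<\tau_+$, and $\{a<-t\}$ for $0\le t<\tau_-$, have $H$-measure in $(q,1/2]$. Their masses under either marginal of $Q_n$ are at most twice as large. Integration over these level sets gives

$$
V^2\ge q(\tau_+^2+\tau_-^2),\qquad\int g^2\,dQ_n\le8V^2.
$$

Since the marginals of $Q$ agree,

$$
\Big|\int\bar f\,dQ_n\Big|\le2\Delta(\tau_++\tau_-)\le\sqrt{8\Delta}\,V.
$$

By the Cauchy–Schwarz inequality, the removed points contribute at most $\sqrt{8\delta'}\,V$ in absolute value. Hence

$$
\int\bar f\,d\mu\le4\sqrt e\,V. \tag{4.3}
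$$

Let $I$ be one of the level sets above. Equality of the marginals, and (4.1) applied to the standardized indicator of $I$, give

$$
Q(I\times I^c)=Q(I^c\times I)\ge\gamma H(I)/4.
$$

As $H(I)>q$, both sets have $\mu$-measure at least $\gamma H(I)/8$. Use $I^c\times I$ when $I=\{a>t\}$ and $I\times I^c$ when $I=\{a<-t\}$. Multiply by $2t$ and integrate over $t$. With $\bar f^-=\max\{-\bar f,0\}$, this yields

$$
\frac\gamma8V^2\le\int_{\{\bar f<0\}}\int_{\bar a(x)}^{\bar a(y)}2|t|\,dt\,d\mu\le\int\bar f^-g\,d\mu.
$$

Another application of the Cauchy–Schwarz inequality gives

$$
\int(\bar f^-)^2\,d\mu\ge\gamma^2V^2/512. \tag{4.4}
$$

The number $\bar f$ lies between $0$ and $f$. Considering $f\le0$, $0<f=\bar f$ and $f>\bar f$ separately, we find that for $f>-1$,

$$
\frac1{1+f}\ge1-\bar f+(\bar f^-)^2-\mathbf 1[f>\bar f].
$$

The event $f>\bar f$ requires $a(x)>\tau_+$ or $a(y)<-\tau_-$, so its $\mu$-measure is at most $2(q+\Delta)$. Combining this with (4.3) and (4.4), we obtain

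$$
\int\frac{d\mu}{1+f}\ge1-\delta'-2(q+\Delta)-4\sqrt e\,V+\frac{\gamma^2V^2}{512}\ge1-\Big(2+\frac{16}\gamma+\frac{2048}{\gamma^2}\Big)e.
$$

Since $\gamma\le4$, this proves (4.2). $\square$

## Appendix

The following lemma is the standard localization of the EL multiplier (Owen, 2001; Peng and Schick, 2013), centered at a point that need not be zero.

**Lemma A.1.** *Let $u_1,\dots,u_N$ be vectors, not all zero, and let $f_j=\zeta_0^\top u_j$ satisfy $0<b\le1+f_j\le\bar b$. On the span of the $u_j$, define $\|x\|_*^2=x^\top\Sigma^{-1}x$, where $\Sigma=N^{-1}\sum u_ju_j^\top$. Put*

$$
K=\max_j\|u_j\|_*,\qquad d=\Big\|\frac1N\sum_j\frac{u_j}{1+f_j}\Big\|_*.
$$

*If $2\bar b^2Kd<b$, then the data set is feasible and $\max_j|\zeta^\top u_j-f_j|\le2\bar b^2Kd$.*

*Proof.* Change coordinates on the span so that $\Sigma=I$, and take $2\bar b^2d<r<b/K$. On the ball $\|h\|\le r$, we have $0<1+f_j+h^\top u_j\le2\bar b$. Let $\ell(h)=N^{-1}\sum_j\log(1+f_j+h^\top u_j)$. For $\|h\|=r$,

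$$
h^\top\nabla\ell(h)=h^\top\nabla\ell(0)-\frac1N\sum_j\frac{(h^\top u_j)^2}{(1+f_j)(1+f_j+h^\top u_j)}\le rd-\frac{r^2}{2\bar b^2}<0.
$$

Thus $\ell$ has a maximizer $h$ in the interior of the ball, and $\zeta_0+h$ solves (1.1). The weights are unique, so we may let $r\downarrow2\bar b^2d$. $\square$

**Theorem A.2** (Kiefer and Wolfowitz, 1960, with Carathéodory's theorem). *Let a finite set of vectors span $\mathbb R^l$. There are probability weights $d_i$ on at most $l(l+1)/2+1$ of its members $v_i$ such that $v^\top(\sum_id_iv_iv_i^\top)^{-1}v\le l$ for every member $v$.*

**Theorem A.3** (Vapnik and Chervonenkis, 1971). *If a class of sets picks out at most $S(n)\ge2$ subsets of any $n$ points, then $\sup|Q_n-Q|=O_p(\sqrt{\log S(2n)/n})$ over the class, with constants that do not depend on the class.*

One may take $S(n)=(n+1)^{m+1}$ for half-spaces in $\mathbb R^m$. For products of two unions of at most $m+1$ intervals, one may take $S(n)=(n+1)^{4m+4}$.
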